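\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\qed}{\hfill $\square$}

\begin{document}

\title{A Short Convergence Proof for Inexact Feasible Interior Point Methods
       in Convex Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gondzio proved that the short-step and long-step feasible interior point
methods for convex quadratic programming keep their
${\cal O}(\sqrt{n}\ln(1/\varepsilon))$ and ${\cal O}(n\ln(1/\varepsilon))$
iteration bounds when the Newton system is solved with a fixed relative
error. We give one short, self-contained argument for both theorems, with the
same algorithms, neighbourhoods and tolerances. After a step, the vector of
complementarity products is a convex combination of the previous vector and a
perturbed target. Both neighbourhoods are convex in terms of these products,
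so a single bound on the perturbation gives centrality, strict feasibility
and the decrease of the duality gap.
\end{abstract}

\noindent {\it Keywords:}
Interior Point Methods, Inexact Newton Directions, Convex Quadratic
Programming, Iteration Complexity.

\parindent 0pt \parskip 8pt

\section{Introduction}
\label{Intro}

Path-following interior point methods (IPMs) solve a convex quadratic program
with $n$ variables to accuracy $\varepsilon$ in
${\cal O}(\sqrt{n}\ln(1/\varepsilon))$ iterations \cite{KMY,MA}. Each
iteration requires the solution of a Newton system. For large problems this
is often done by an iterative solver which is stopped early, so the direction
is inexact in the sense of Dembo, Eisenstat and Steihaug \cite{DES}.

Gondzio \cite{G} showed that such errors do not change the order of the
iteration bound, provided that they affect only the complementarity
equations. A relative error of $0.3$ is allowed in the short-step method, and
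one of $0.05$ in the long-step method, which uses the symmetric neighbourhood
studied by Colombo and Gondzio \cite{CG}. His proof follows the scheme of
Wright \cite{W} and treats the two methods separately, in five lemmas. It
compares the new complementarity products with their new average, and both
sides of this comparison depend on the stepsize, the residual and the
second-order term. In the long-step case this leads to three conditions on
the stepsize, each with its own derivation.

Several related analyses have appeared since. For linear programming,
Mohammadisiahroudi et al.\ \cite{MFWT} treat an inexact feasible short-step
method, again by comparing the new products with their average. Chowdhury et
al.\ \cite{CDLAD} treat a long-step method, Dexter et al.\ \cite{DCAD} a
predictor-corrector method, and Schork and Gondzio \cite{SG} a potential
reduction method. For quadratic programming, the quantum algorithm of Wu et
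al.\ \cite{WMAYT} takes its iteration bound from \cite{G}.

In this paper we prove both theorems of \cite{G} without estimating the
centrality of the new iterate directly. We absorb the residual and the
second-order term into the target of the Newton step, and check that this
perturbed target lies in a small ball around the exact one. Convexity does
the rest. The argument needs two lemmas, each proved in a few lines and
common to both methods, and one numerical check for each method. It invokes
no outside result on IPMs. It also improves the guaranteed relative decrease
of the gap from $0.002/\sqrt{n}$ to $0.03/\sqrt{n}$ in the short-step case,
and from $1/(500n)$ to $1/(150n)$ in the long-step case.

The ingredients are classical. Working in the space of complementarity
products is the viewpoint of target-following methods, see Jansen et al.\
\cite{JRTV} and Sturm and Zhang \cite{SZ}. Measuring the outcome of a full
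exact step against its target is also standard; Lee and Vempala \cite{LV}
give a concise account for linear programming. Our bound on the second-order
term is a variant of \cite[Lemma 5.3]{W} and \cite[eq.~(16)]{G}. Convexity
itself is implicit in \cite{G,W}, where terms with the factor $1-\alpha$ are
cancelled in each inequality. Our contribution is to use it once, at the
outset, so that all these inequalities are replaced by one.

Section~\ref{Back} describes the problem and the algorithms, and
Section~\ref{Complexity} contains the proof. Section~\ref{Prac}, on which the
proof does not depend, discusses other stepsizes and parameters.
Section~\ref{Concl} concludes.

\section{Interior point methods: background}
\label{Back}

Let $A\in{\cal R}^{m\times n}$ have full row rank and let
$Q\in{\cal R}^{n\times n}$ be symmetric positive semidefinite. The problem is
\[
   \min\ c^Tx+\tfrac12 x^TQx \quad\mbox{s.t.}\quad Ax=b,\ x\geq 0,
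\]
and its primal-dual strictly feasible set is
\[
   {\cal F}^0=\{(x,y,s) \mid Ax=b,\ A^Ty+s-Qx=c,\ x>0,\ s>0\}.
\]
We write $e$ for the vector of ones, $\bar v=e^Tv/n$ for the average of
$v\in{\cal R}^n$, and $X,S$ for the diagonal matrices formed from $x,s$. The
vector of complementarity products and its average are
\[
   w=XSe, \qquad \mu=\bar w .
\]
The duality gap at a point of ${\cal F}^0$ equals $x^Ts=n\mu$.

For a set $K$ of positive vectors let
$N(K)=\{(x,y,s)\in{\cal F}^0 \mid w\in K\}$. Given $\theta,\gamma\in(0,1)$,
the Euclidean neighbourhood $N_2(\theta)$ and the symmetric neighbourhood
$N_S(\gamma)$ of the central path are the sets $N(K)$ for
\begin{align*}
   K_2(\theta) &= \{v>0 \mid \|v-\bar v e\|_2\leq\theta\bar v\},\\
   K_S(\gamma) &= \{v>0 \mid \gamma\bar v\leq v_j\leq \bar v/\gamma
                    \ \mbox{ for all } j\},
\end{align*}
respectively. Since $\bar v$ is linear in $v$, {\it both $K_2(\theta)$ and
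$K_S(\gamma)$ are convex}.

An iteration aims at the target $\sigma\mu e$, where $\sigma\in(0,1)$. Put
$\xi=\sigma\mu e-w$. An {\it inexact Newton direction} is any
$(\Delta x,\Delta y,\Delta s)$ with
\begin{equation}
   A\Delta x=0,\qquad A^T\Delta y+\Delta s-Q\Delta x=0,\qquad
   S\Delta x+X\Delta s=\xi+r,
   \label{Newton}
\end{equation}
where the residual $r$ satisfies
\begin{equation}
   \|r\|_p\leq\delta\|\xi\|_p .
   \label{res}
\end{equation}
The first two equations in (\ref{Newton}) show that a step of any length
preserves the equality constraints, and that
\begin{equation}
   \Delta x^T\Delta s=\Delta x^TQ\Delta x\geq 0 .
   \label{mono}
\end{equation}
The system (\ref{Newton}) is nonsingular, so such directions exist. Indeed,
a zero right-hand side gives $\Delta s=-X^{-1}S\Delta x$, hence
$\Delta x=\Delta s=0$ by (\ref{mono}), and then $\Delta y=0$.

The next iterate is $(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$. The two
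algorithms of \cite{G} use the following parameters.
\[
\begin{array}{l|ccccc}
  & \mbox{neighbourhood} & \sigma & p & \delta & \alpha\\ \hline
\mbox{short-step} & N_2(0.1) & 1-0.1/\sqrt{n} & 2 & 0.3 & 1\\
\mbox{long-step}  & N_S(0.5) & 0.5 & \infty & 0.05 & 1/(50n)
\end{array}
\]
We denote by $\mu^l$ the value of $\mu$ after $l$ iterations. The results
below hold for every $n\geq1$ and every choice of residuals allowed by
(\ref{res}).

\section{Worst-case complexity results}
\label{Complexity}

Fix a point of ${\cal F}^0$ and a direction satisfying (\ref{Newton}), and
let $q_j=\Delta x_j\Delta s_j$. After a step of length $t\geq0$ the vector of
products is $w(t)=w+t(\xi+r)+t^2q$, that is,
\begin{equation}
   w(t)=(1-t)\,w+t\,z(t), \qquad\mbox{where}\quad z(t)=\sigma\mu e+r+tq .
   \label{comb}
\end{equation}
We call $z(t)$ the {\it perturbed target}. Taking averages gives
\begin{equation}
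   \mu(t)=(1-t)\,\mu+t\,\bar z(t).
   \label{avg}
\end{equation}
The first lemma shows that it is enough to locate $z(t)$, and the second
locates it.

\begin{lem}
\label{Convex}
Let $K$ be a convex set of positive vectors, $(x,y,s)\in N(K)$ and
$\alpha\in(0,1]$. If $z(t)\in K$ for all $t\in[0,\alpha]$, then
$(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)\in N(K)$.
\end{lem}

{\bf Proof:}
By (\ref{comb}) and convexity, $w(t)\in K$ for all $t\in[0,\alpha]$. In
particular $(x_j+t\Delta x_j)(s_j+t\Delta s_j)>0$ on this interval. Both
factors are continuous and positive at $t=0$, so they remain positive. The
equality constraints are preserved by (\ref{Newton}).
\qed

\begin{lem}
\label{Ball}
For $t\geq0$ and $1\leq p\leq\infty$,
\[
   \|z(t)-\sigma\mu e\|_p\ \leq\ \|r\|_p+t\,\frac{\|\xi+r\|_2^2}{2\min_j w_j}.
\]
\end{lem}

{\bf Proof:}
The numbers $u=s_j\Delta x_j$ and $v=x_j\Delta s_j$ have sum $\xi_j+r_j$ and
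product $w_jq_j$. Hence the inequality $2|uv|+2uv\leq(u+v)^2$ reads
$|q_j|+q_j\leq(\xi_j+r_j)^2/(2w_j)$. We sum over $j$ and use
$\sum_jq_j\geq0$, which is (\ref{mono}), to get
\begin{equation}
   \|q\|_p\leq\|q\|_1\leq\frac{\|\xi+r\|_2^2}{2\min_j w_j}.
   \label{qbound}
\end{equation}
The triangle inequality for $r+tq$ finishes the proof.
\qed

To count iterations, note that if $\mu^0\leq\varepsilon^{-\kappa}$ and
$\mu^{l+1}\leq(1-\eta)\mu^l$ for all $l$, with $\eta\in(0,1)$, then
\begin{equation}
   \mu^l\leq\exp(-\eta l)\,\varepsilon^{-\kappa}\leq\varepsilon
   \qquad\mbox{whenever}\quad l\geq\frac{1+\kappa}{\eta}\ln(1/\varepsilon).
   \label{count}
\end{equation}

\subsection{Analysis of the short-step method}

The following is \cite[Theorem 3.1]{G}, with an explicit constant.

\begin{teo}
\label{Short}
Let $\varepsilon,\kappa>0$, and start the short-step method at a point of
$N_2(0.1)$ with $\mu^0\leq1/\varepsilon^{\kappa}$. Then all iterates lie in
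$N_2(0.1)$, and $\mu^l\leq\varepsilon$ for every
$l\geq34(1+\kappa)\sqrt{n}\,\ln(1/\varepsilon)$.
\end{teo}

{\bf Proof:}
For any vector $v$ the difference $v-\bar ve$ is orthogonal to $e$, so
\begin{equation}
   \|v-\sigma\mu e\|_2^2=\|v-\bar ve\|_2^2+n(\bar v-\sigma\mu)^2 .
   \label{Pyth}
\end{equation}
Let the current iterate lie in $N_2(0.1)$. Then $\min_jw_j\geq0.9\mu$, and
(\ref{Pyth}) with $v=w$ gives $\|\xi\|_2\leq\sqrt{0.02}\,\mu<0.15\mu$. Thus
$\|r\|_2\leq0.045\mu$ and $\|\xi+r\|_2\leq0.2\mu$. For $t\in[0,1]$ and
$z=z(t)$, Lemma~\ref{Ball} yields
\[
   \|z-\sigma\mu e\|_2\leq\Big(0.045+\frac{0.2^2}{1.8}\Big)\mu<0.07\mu .
\]
As $\sigma\geq0.9$, every component of $z$ exceeds $0.8\mu$. Now (\ref{Pyth})
with $v=z$ gives
\[
   \|z-\bar ze\|_2\leq0.07\mu\leq0.1\bar z
   \qquad\mbox{and}\qquad
   \bar z\leq\sigma\mu+\frac{0.07\mu}{\sqrt n}
        =\Big(1-\frac{0.03}{\sqrt n}\Big)\mu .
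\]
Hence $z\in K_2(0.1)$, and the next iterate lies in $N_2(0.1)$ by
Lemma~\ref{Convex}. By (\ref{avg}), $\mu(1)\leq(1-0.03/\sqrt n)\mu$.
Induction and (\ref{count}) complete the proof.
\qed

\subsection{Analysis of the long-step method}

The same argument gives \cite[Theorem 3.2]{G}.

\begin{teo}
\label{Long}
Let $\varepsilon,\kappa>0$, and start the long-step method at a point of
$N_S(0.5)$ with $\mu^0\leq1/\varepsilon^{\kappa}$. Then all iterates lie in
$N_S(0.5)$, and $\mu^l\leq\varepsilon$ for every
$l\geq150(1+\kappa)\,n\ln(1/\varepsilon)$.
\end{teo}

{\bf Proof:}
Let the current iterate lie in $N_S(0.5)$, so that $\mu/2\leq w_j\leq2\mu$.
Then $\|\xi\|_\infty\leq1.5\mu$, $\|r\|_\infty\leq0.075\mu$ and
$\|\xi+r\|_2^2\leq n(1.6\mu)^2$. For $0\leq t\leq\alpha=1/(50n)$ and
$z=z(t)$, Lemma~\ref{Ball} yields
\[
   \Big\|z-\frac{\mu}{2}e\Big\|_\infty
   \leq\Big(0.075+\frac{1.6^2}{50}\Big)\mu<\frac{\mu}{6}.
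\]
All components of $z$, and so also $\bar z$, lie in $[\mu/3,\,2\mu/3]$. Any
two numbers in this interval are within a factor of two of each other. Hence
$z\in K_S(0.5)$, and the next iterate lies in $N_S(0.5)$ by
Lemma~\ref{Convex}. By (\ref{avg}),
$\mu(\alpha)\leq(1-\alpha/3)\mu=(1-\frac{1}{150n})\mu$. Induction and
(\ref{count}) complete the proof.
\qed

\section{Practical aspects of the inexact IPM}
\label{Prac}

The proofs use (\ref{res}) only through the bounds $\|r\|_2\leq0.045\mu$ and
$\|r\|_\infty\leq0.075\mu$, respectively. These weaker requirements may
therefore serve as stopping tests for an iterative solver which keeps the
first two equations in (\ref{Newton}) exact. The long-step method may also
use a line search. Theorem~\ref{Long} and its proof remain valid for any rule
which keeps the iterate in $N_S(0.5)$ and reduces $\mu$ at least as much as
the stepsize $1/(50n)$ does.

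Lemmas 3.4 and 3.5 of \cite{G} give stepsize conditions for arbitrary
$\gamma,\sigma,\delta\in(0,1)$, and our argument recovers these too. Put
$B=1/\gamma-\sigma$ and $M=(1+\delta)^2B^2/\gamma$. In $N_S(\gamma)$ we have
$\|\xi\|_\infty\leq B\mu$, because $\sigma-\gamma\leq B$. For
$0\leq t\leq\alpha\leq1$, Lemma~\ref{Ball} places all components of $z(t)$ in
$[(\sigma-\rho)\mu,(\sigma+\rho)\mu]$, where $\rho=\delta B+\alpha nM/2$. By
Lemma~\ref{Convex} the step stays in $N_S(\gamma)$ if
$\sigma-\rho\geq\gamma(\sigma+\rho)$, that is, if
\[
   \alpha\,\frac{(1+\gamma)n}{2}\,M\leq\sigma(1-\gamma)-\delta(1+\gamma)B .
\]
The first hypothesis of \cite[Lemma 3.4]{G} is this inequality with the
larger factor $n+\gamma$ in place of $(1+\gamma)n/2$. Its second hypothesis
is not needed. Moreover, (\ref{qbound}) gives
$\bar q\leq\|q\|_1/n\leq M\mu/2$, so
$\bar z(\alpha)\leq(\sigma+\delta B+\alpha M/2)\mu$. If
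$\sigma+\delta B+\alpha M\leq0.9$, then (\ref{avg}) gives
$\mu(\alpha)\leq(1-0.1\alpha)\mu$, which is \cite[Lemma 3.5]{G}.

\section{Conclusions}
\label{Concl}

An inexact Newton step moves the complementarity products towards a perturbed
target. When the perturbation is small, this target satisfies the convex
constraints which define the neighbourhood, and its average is smaller than
$\mu$. Both complexity theorems of \cite{G} follow from this observation,
with the original tolerances $\delta=0.3$ and $\delta=0.05$. The two methods
differ only in the norm and the radius of the ball which contains the
perturbed target.

\end{document}
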